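# A Second Critical Step Size for PG-EXTRA: When Do the Agents Find the Support?

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether the agents running PG-EXTRA ever hold the exact sparsity pattern of the solution. For $\ell_1$-regularized problems with separable smooth terms, we find the exact step-size threshold below which they always do, for every network and every admissible pair of mixing matrices. Normalized by the Lipschitz constant, the threshold is less than $2/\sqrt{n-1}$ on any network of $n$ agents, so it can lie far below the threshold for convergence. For general least-squares terms, no choice of parameters suffices: on an open set of strongly convex, nondegenerate problems, all agents but one keep a wrong support forever.**

For linear programs we prove a much stronger form of identification. The number of active-set changes of P-EXTRA has a bound that is independent of the costs, the right-hand sides, the step size, and the initial point. For the primal-dual hybrid gradient method, whose changes were recently shown to be finite in number on each instance, our bound depends only on the constraint matrix and the step sizes. With over-relaxation, both methods converge to a strictly complementary solution from almost every initial point.

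***Index Terms*—Decentralized optimization, proximal gradient, support identification, grounded Laplacian, strict complementarity**

## I. Introduction

This paper studies the algorithm PG-EXTRA of Shi, Ling, Wu, and Yin [1], by which $n\ge2$ networked agents solve

$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\big(s_i(x)+r_i(x)\big).\tag{1}$$

Agent $i$ owns the convex functions $s_i$ and $r_i$, and each $\nabla s_i$ is $L_{\mathbf s}$-Lipschitz. A leading example is compressed sensing, where $r_i=\lambda_i\|\cdot\|_1$ with $\lambda_i>0$. A solution $x^*$ of this example is *nondegenerate* if

$$\Big|\sum_i\partial_js_i(x^*)\Big|<\sum_i\lambda_i\quad\text{whenever }x_j^*=0.\tag{2}$$

One reason to use a proximal step is that it produces exact zeros. Under (2), the centralized proximal gradient method finds the signs of its limit in finitely many iterations. We say that *the agents identify the support* if their iterates satisfy $\operatorname{sign}(x^k_{(i)})=\operatorname{sign}(x^*)$ for all $i$ and all large $k$. Does PG-EXTRA have this property?

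The centralized argument does not apply. Condition (2) controls only the sum of the agents' subgradients, and the algorithm decides how that sum is shared. An agent's share may converge to an endpoint of $[-\lambda_i,\lambda_i]$ although the sum is strictly inside its range.

### A. Background and Prior Art

Finite identification is classical for iterative soft thresholding [2]. For primal-dual splitting it follows from partial smoothness when the primal-dual limit is nondegenerate [3]. In our setting, that would require every agent's share to be interior. Partial smoothness is also used in [4] to obtain identification for an adaptive decentralized method. The results of [5], [6] allow degenerate limits but leave the degenerate indices undetermined.

The closest work is [7]. It proves that the primal-dual hybrid gradient method (PDHG) [8] settles on one active set on every linear program, including degenerate and infeasible ones. Its proof forms power series for the degenerate indices. Our Lemma 2 also uses power series, in a form that admits curvature and general polyhedral cones. The underlying principle, that a motion confined to a cone needs a real mode, comes from oscillation theory [9] and controllability with positive controls [10].

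We also use the decomposition of a PDHG phase into a rotation and a drift [11]. That overshooting can reach the interior of a polyhedron goes back to [12]. Strictly complementary limits are familiar for interior-point methods [13], whereas first-order methods are often observed to have degenerate limits [5], [6].

### B. Paper Organization and Contributions

Section II recalls the algorithms, and Section III-A gives two tools. Section III-B treats PG-EXTRA with mixing matrices $W,\tilde W$ and step size $\alpha$. Define

$$\gamma\triangleq\min_{v\in\mathcal C,\ \|v\|_2=1}\Big\{2\sqrt{v^{\rm T}(\tilde W-W)v}-v^{\rm T}(I-W)v\Big\},\tag{3}$$

where $\mathcal C\triangleq\{v\in\mathbb R^n:\min_iv_i\le0\le\max_iv_i\}$. For separable smooth terms, identification is guaranteed exactly when $\alpha L_{\mathbf s}<\gamma$ (Theorem 1). Without separability, it can fail for every choice of parameters (Theorem 2).

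Section III-C treats P-EXTRA and PDHG. Theorem 3 strengthens the finiteness result of [7] to one bound that holds for all costs, right-hand sides, and initial points. Theorem 4 shows that over-relaxation almost surely removes degeneracy. Section IV gives examples in closed form.

The bound in Theorem 3 comes from compactness and is not explicit. It counts changes of the active set and does not limit the time between them.

### C. Notation

The matrix $\mathbf x\in\mathbb R^{n\times p}$ has rows $x_{(i)}^{\rm T}$. We write $\mathbf s(\mathbf x)=\sum_is_i(x_{(i)})$ and $\mathbf r(\mathbf x)=\sum_ir_i(x_{(i)})$. A function is *separable* if it is a sum of functions of single coordinates.

The polar of a cone $K$ is $K^\circ=\{h:\langle h,v\rangle\le0\ \forall v\in K\}$, and $\operatorname{lin}K=K\cap(-K)$. The symbols $\operatorname{ri}$, $N_D$, and $\iota$ denote relative interior, normal cone, and indicator function. For $G\succ0$, let $\|z\|_G^2=\langle z,Gz\rangle$. Deleting row and column $i$ of a matrix $\Lambda$ gives $\Lambda_{-i}$. The constant $C$ may change from line to line.

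## II. Algorithm Formulation

### A. PG-EXTRA

We keep the conditions of [1] on the mixing matrices throughout.

**Assumption 1** (Mixing matrices). *The matrices $W,\tilde W$ are symmetric, and their off-diagonal entries vanish outside the edges of the network. They satisfy $\tilde W\mathbf 1=\mathbf 1$, $\operatorname{null}(\tilde W-W)=\operatorname{span}\{\mathbf 1\}$, $\tilde W\succ0$, and $\frac{I+W}2\succeq\tilde W\succeq W$.*

Put $\Lambda=\tilde W-W$, $U=\Lambda^{1/2}$, and $\mathbf q^k=\sum_{t=0}^kU\mathbf x^t$. Then $0\preceq\Lambda\preceq I-\tilde W\prec I$, and $v^{\rm T}\Lambda v>0$ for nonzero $v\in\mathcal C$. We call $\alpha$ *admissible* if $0<\alpha L_{\mathbf s}<2\lambda_{\min}(\tilde W)$.

**Lemma 1** (Recursion and convergence [1, Eq. (9) and Theorem 1]). *Given $\mathbf x^0$, the PG-EXTRA iterates are the unique sequence satisfying*

$$\alpha\mathbf g^{k+1}=\tilde W\mathbf x^k-\mathbf x^{k+1}-\Lambda\sum_{t=0}^k\mathbf x^t-\alpha\nabla\mathbf s(\mathbf x^k),\qquad\mathbf g^{k+1}\in\partial\mathbf r(\mathbf x^{k+1})\tag{4}$$

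*for $k\ge0$. If the $r_i$ are finite, (1) has a solution, and $\alpha$ is admissible, then $(\mathbf q^k,\mathbf x^k)$ converges, and all rows of $\lim\mathbf x^k$ equal one solution $x^*$.*

### B. Related Iterations: P-EXTRA and PDHG

For $G\succ0$, a skew-symmetric $S$, and a proper closed convex $\varphi$, consider

$$G(z^k-z^{k+1})-Sz^{k+1}\in\partial\varphi(z^{k+1}).\tag{5}$$

This defines a map $z^{k+1}=Tz^k$ that is firmly nonexpansive in $\|\cdot\|_G$.

P-EXTRA is PG-EXTRA with $\mathbf s=0$. For the standard choice $\tilde W=\frac{I+W}2$, it is (5) with

$$z=(\mathbf q,\mathbf x),\quad G=\operatorname{diag}(I,\tilde W),\quad Sz=(-U\mathbf x,U\mathbf q),\quad\varphi(z)=\alpha\mathbf r(\mathbf x).$$

PDHG for $\min\{c^{\rm T}x:Mx=b,\ x\ge0\}$, with step sizes satisfying $\tau_1\tau_2\|M\|_2^2<1$, is (5) with

$$G=\begin{pmatrix}I/\tau_1&-M^{\rm T}\\-M&I/\tau_2\end{pmatrix},\quad S=\begin{pmatrix}0&M^{\rm T}\\-M&0\end{pmatrix},\quad\varphi(x,y)=c^{\rm T}x+b^{\rm T}y+\iota\{x\ge0\}.$$

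## III. Identification Analysis

### A. Preliminaries

The first tool gives finite identification when there is no real decaying mode.

**Lemma 2** (Sequences confined to a cone). *Let $K$ be a polyhedral cone. Let $A,B$ be square matrices with $\langle v,Av\rangle>0$ for nonzero $v\in\operatorname{lin}K$, and suppose that*

$$(B-\mu A)v\notin K^\circ\quad\text{for all }\mu\in[0,1)\text{ and }0\ne v\in K.\tag{6}$$

*Let $e^k\in K$ tend to zero geometrically, with $h^k\triangleq Be^k-Ae^{k+1}\in K^\circ$ for all $k\ge0$. Then $e^k\in\operatorname{lin}K$ and $h^k\perp K$ for all $k\ge0$.*

*Proof:* After compressing $A,B$ to $\operatorname{span}K$, we may assume that $K$ spans the space. Let $\mathcal M=\operatorname{lin}K$. Both $K^\circ$ and $K_\perp=K\cap\mathcal M^\perp$ are then pointed. Let $e^k_\perp\in K_\perp$ be the projection of $e^k$ onto $\mathcal M^\perp$, and set

$$E(t)=\sum_ke^kt^k,\qquad E_\perp(t)=\sum_ke_\perp^kt^k,\qquad Y(t)=\sum_kh^kt^{k+1}.$$

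Choose a linear functional $\phi$ with $\phi(e,h)\ge\|e\|+\|h\|$ on $K_\perp\times K^\circ$. The series $f=\phi(E_\perp,Y)$ has nonnegative coefficients $f_k$. It has the same radius of convergence $R>1$ as $(E_\perp,Y)$. Near zero,

$$Y(t)=(tB-A)E(t)+Ae^0.\tag{7}$$

Since $Y\perp\mathcal M$, projecting (7) onto $\mathcal M$ gives a linear system for $E-E_\perp$ in terms of $E_\perp$. Its determinant is a polynomial in $t$ that is nonzero at $0$. Hence $E$ and (7) extend analytically to $|t|<R$, outside a finite set $Z$. For real $t\in(1,R)\setminus Z$, all derivatives satisfy $E^{(m)}(t)\in K$ and $Y^{(m)}(t)\in K^\circ$.

Fix $t_0\in(1,R)$. By (6) and compactness, there is $\kappa>0$ such that

$$\operatorname{dist}((tB-A)v,K^\circ)\ge\kappa t\|v\|\qquad(v\in K,\ t\ge t_0).$$

Applying this to (7) and its derivatives gives, for $t\in[t_0,R)\setminus Z$,

$$\kappa t\|E(t)\|\le\|Ae^0\|,\qquad\kappa t\|E^{(m)}(t)\|\le m\|B\|\,\|E^{(m-1)}(t)\|.$$

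Thus the Taylor series of $E$ at $t$, and hence that of $f$, has radius at least $\kappa t/(1+\|B\|)$. Nonnegativity permits the rearrangement

$$\sum_m\frac{f^{(m)}(t)}{m!}s^m=\sum_kf_k(t+s)^k\qquad(s\ge0).$$

Therefore $R\ge t+\kappa t/(1+\|B\|)$. Letting $t\uparrow R$ shows that $R=\infty$.

Now $E(t)=O(1/t)$ and $Y(t)=O(1)$ as $t\to+\infty$. So $f$ is bounded on the positive axis, and hence constant. It follows that $Y=0$ and that $E_\perp$ is constant. That constant is $\lim_{t\to\infty}E_\perp(t)=0$. ■

The second tool turns a real mode into a run that never identifies the support. Let $s_i(x)=\frac12x^{\rm T}H_ix-b_i^{\rm T}x$ with $H_i\succ0$, and let $\mathbf H$ apply $H_i$ to row $i$. Writing $\sigma=1-\mu$, define the operator

$$\begin{aligned}P(\mu)&\triangleq\mu^2I-\mu(I+W)+\tilde W-(1-\mu)\alpha\mathbf H\\&=\sigma^2I-\sigma(I-W+\alpha\mathbf H)+\Lambda\end{aligned}\tag{8}$$

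on $\mathbb R^{n\times p}$. For a set $F$ of entries, $P_F$ denotes its principal submatrix.

**Lemma 3** (Realizing a real mode). *Let $\mathbf v$ have support $F$, and let $P_F(\mu)\mathbf v_F=0$ with $0<\mu<1$. Let $\mathbf x^*$ have identical rows, and let each of its nonzero entries have the sign of the corresponding entry of $\mathbf v$. Set $\lambda_i=1$.*

*(i) For small $\delta>0$ and suitable $b_i$, PG-EXTRA generates $\mathbf x^k=\mathbf x^*+\delta\mu^k\mathbf v$, and $\mathbf g^k\to\operatorname{sign}(\mathbf v)$.*

*(ii) Suppose that $\mu$ is a simple root of $\det P_F$ and that all other roots have smaller modulus, except for a simple root at $1$ when $\mathbf x^*\ne0$. Then for all nearby data $(H_i,b_i,\lambda_i,\mathbf x^0)$, we have $\operatorname{sign}(\mathbf x^k)=\operatorname{sign}(\mathbf v)$ for every $k\ge1$, and $\mathbf x^k\to a\mathbf x^*$ with $a$ near $1$.*

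*Proof:* (i) Substituting the proposed sequence into (4) gives

$$\alpha\mathbf g^{k+1}=\frac{\delta\mu^k}{\sigma}P(\mu)\mathbf v+\Big[\alpha\mathbf b-\alpha\mathbf H\mathbf x^*-\frac\delta\sigma\Lambda\mathbf v\Big].$$

Choose $\mathbf b$ so that the bracket equals $\alpha\operatorname{sign}(\mathbf v)$. Then $\mathbf g^{k+1}=\operatorname{sign}(\mathbf v)$ on $F$. For small $\delta$, its other entries lie in $[-\frac12,\frac12]$. Thus $\mathbf g^{k+1}\in\partial\mathbf r(\mathbf x^{k+1})$.

(ii) For perturbed data, define a candidate sequence by the equation in (4), imposing $g_{ij}^k=\lambda_i\operatorname{sign}(v_{ij})$ on $F$ and $x_{ij}^k=0$ off $F$, for $k\ge1$. Differencing (4) shows that $(\mathbf x_F^k)_{k\ge1}$ obeys the homogeneous second-order recursion with characteristic matrix $P_F$.

The companion matrix and initial state of this recursion depend continuously on the data. Moreover, $P_F(1)\mathbf x_F^*=0$ for all data. By the spectral gap and the continuity of spectral projectors,

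$$\mathbf x^k=a\mathbf x^*+\hat\mu^k(\delta\mathbf v+\boldsymbol\varepsilon^k),$$

where $a\to1$, $\hat\mu\to\mu$, and $\sup_k\|\boldsymbol\varepsilon^k\|\to0$ as the perturbation vanishes. So the signs on $F$ are preserved.

Since $\Lambda\mathbf x^*=0$, the entries of $\mathbf g^k$ off $F$ are close to their unperturbed values, uniformly in $k$. They therefore lie in $(-\lambda_i,\lambda_i)$. The candidate satisfies all of (4) and is the true sequence. ■

### B. Support Identification of PG-EXTRA

*1) Separable Smooth Terms:* Formula (8) describes a damped oscillator with stiffness $\Lambda$ and damping $I-W+\alpha\mathbf H$. The number $\gamma$ is the curvature at which this oscillator becomes critically damped on $\mathcal C$.

**Theorem 1.** *Fix $W,\tilde W,L_{\mathbf s}$ and an admissible $\alpha$. The following statements are equivalent.*

*(a) $\alpha L_{\mathbf s}<\gamma$.*

*(b) For every solvable problem (1) with separable convex $s_i$, $L_{\mathbf s}$-Lipschitz gradients, and $r_i=\lambda_i\|\cdot\|_1$ with $\lambda_i>0$, the agents identify the support in every run whose limit satisfies (2).*

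*Proof:* (a)⇒(b). The columns of $\mathbf x^k$ evolve independently, and a column with nonzero limit eventually has the correct sign. So take $p=1$ and $x^*=0$.

By Lemma 1, $\mathbf g^k$ converges to some $\mathbf g^*$ with $|g_i^*|\le\lambda_i$ and $\sum_ig_i^*=-\sum_is_i'(0)$. Define $K_0=\prod_iK_i$, where

$$K_i=\begin{cases}[0,\infty),&g_i^*=\lambda_i,\\(-\infty,0],&g_i^*=-\lambda_i,\\\{0\},&\text{otherwise.}\end{cases}$$

For all $k$ beyond some $k_0$, we have $\mathbf x^k\in K_0$ and $\mathbf g^k-\mathbf g^*\in K_0^\circ$. Condition (2) gives $K_0\subseteq\mathcal C$, so $\|v\|\le C\|Uv\|$ on $K_0$.

Since $\mathbf q^k$ converges, the partial sums of $\sum_{t>k_0}\mathbf x^t$ are bounded. They are also monotone in each entry. Hence $\mathbf u^k=\sum_{t>k}\mathbf x^t\in K_0$ is well defined for $k\ge k_0$. Subtracting its limit from (4) gives

$$\alpha(\mathbf g^{k+1}-\mathbf g^*)=\tilde W\mathbf x^k-\mathbf x^{k+1}+\Lambda\mathbf u^k-\alpha[\nabla\mathbf s(\mathbf x^k)-\nabla\mathbf s(0)].$$

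The number $L_{\mathbf s}x-[s_i'(x)-s_i'(0)]$ is zero or has the sign of $x$. Since $-K_0\subseteq K_0^\circ$, we obtain

$$\Lambda\mathbf u^k+(\tilde W-\alpha L_{\mathbf s}I)\mathbf x^k-\mathbf x^{k+1}\in K_0^\circ.\tag{9}$$

Pairing (9) with $\mathbf u^k$ yields $\|\mathbf u^k\|\le C(\|\mathbf x^k\|+\|\mathbf x^{k+1}\|)$. The $\ell_1$-norm is additive on $K_0$, so

$$\|\mathbf u^{k+1}\|_1\le\|\mathbf u^k\|_1\le C\big(\|\mathbf u^{k-1}\|_1-\|\mathbf u^{k+1}\|_1\big).$$

Thus $e^k=(\mathbf u^k,\mathbf x^k)$ tends to zero geometrically. We apply Lemma 2 to a tail of this sequence, with $K=\mathbb R^n\times K_0$ and

$$A(u,v)=(u+v,\ v),\qquad B(u,v)=\big(u,\ \Lambda u+(\tilde W-\alpha L_{\mathbf s}I)v\big).$$

Only (6) remains to be checked. A violation would have $u=\mu v/\sigma$ and $P(\mu)v\in K_0^\circ$, where $\mathbf H=L_{\mathbf s}I$ and $v\in K_0$ is a unit vector. Then

$$0\ge\frac{v^{\rm T}P(\mu)v}{\sigma}=\sigma+\frac{\|Uv\|^2}{\sigma}-v^{\rm T}(I-W)v-\alpha L_{\mathbf s}\ge\gamma-\alpha L_{\mathbf s}>0,$$

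a contradiction. Lemma 2 now gives $\mathbf x^k=0$ for all large $k$.

(b)⇒(a). Suppose $\alpha L_{\mathbf s}\ge\gamma$. Take $p=1$ and $H_i=L_{\mathbf s}$. Let $m(\mu)$ be the minimum of $v^{\rm T}P(\mu)v$ over unit vectors in $\mathcal C$. This function is continuous, and $m(1)>0$.

If $v_0$ attains (3), then $\sigma_0=\|Uv_0\|\in(0,1)$ and $m(1-\sigma_0)\le\sigma_0(\gamma-\alpha L_{\mathbf s})\le0$. Hence $m(\mu)=0$ for some $\mu\in(0,1)$.

Let $v$ attain this value, and let $F$ be its support. The quadratic form of $P(\mu)$ is nonnegative on $\mathcal C$ and vanishes at $v$. Small changes of $v_F$ keep $v$ in $\mathcal C$, so $P_F(\mu)v_F=0$. Lemma 3(i) produces a run $\mathbf x^k=\delta\mu^kv$ that never reaches its limit $0$. This limit satisfies (2), because $|\sum_i\operatorname{sign}(v_i)|<n$. ■

For the standard mixing matrices, $\gamma$ is determined by two eigenvalues. Let

$$\psi(\ell)=2(\sqrt\ell-\ell),\qquad\omega=\min_i\lambda_{\min}(\Lambda_{-i}).$$

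Thus $\omega$ is the smallest eigenvalue of the Laplacian $\Lambda$ grounded at one agent.

**Corollary 1** (Size of the threshold).

*(i) Every pair in Assumption 1 has $\gamma<2/\sqrt{n-1}$.*

*(ii) If $\tilde W=\frac{I+W}2$ and $W$ has nonnegative entries, then $\gamma=\min\{\psi(\omega),\psi(\lambda_{\max}(\Lambda))\}$.*

*(iii) If, in addition, $W\succeq0$ and $n\ge7$, then $\gamma=\psi(\omega)$. For each admissible $\alpha>\gamma/L_{\mathbf s}$, identification then fails on a nonempty open set of nondegenerate scalar quadratic problems and initial points.*

*Proof:* (i) Let $v$ equal $1/\sqrt{n-1}$ except for a zero in entry $i$. Then $v^{\rm T}\Lambda v=\Lambda_{ii}/(n-1)$. Use $\Lambda_{ii}<1$ and $I-W\succeq0$ in (3).

(ii) The objective in (3) is $\psi(v^{\rm T}\Lambda v)$, and $\psi$ is concave. It suffices to find the extremes of $v^{\rm T}\Lambda v$ over unit vectors in $\mathcal C$. The maximum is $\lambda_{\max}(\Lambda)$, since a top eigenvector is orthogonal to $\mathbf 1$.

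For the minimum, write $v=v_+-v_-$. Both parts have a zero entry, and the off-diagonal entries of $\Lambda$ are nonpositive. Therefore

$$v^{\rm T}\Lambda v\ge v_+^{\rm T}\Lambda v_++v_-^{\rm T}\Lambda v_-\ge\omega.$$

An eigenvector of a minimizing $\Lambda_{-i}$ attains this bound.

(iii) Here $\lambda_{\max}(\Lambda)\le\frac12$, and the vector in (i) gives $\omega\le\frac1{12}$. For $\omega<\ell\le\frac12$,

$$\psi(\ell)-\psi(\omega)=2(\sqrt\ell-\sqrt\omega)(1-\sqrt\ell-\sqrt\omega)>0,$$

so $\gamma=\psi(\omega)$. Let $F$ index an irreducible block of some $\Lambda_{-i}$ with least eigenvalue $\omega$. By the Perron–Frobenius theorem, this eigenvalue of $\Lambda_F$ is simple and has a positive eigenvector.

Take $H_i=h<L_{\mathbf s}$ with $\alpha h$ slightly above $\gamma$. Each eigenvalue $\ell$ of $\Lambda_F$ contributes the factor $\sigma^2-(2\ell+\alpha h)\sigma+\ell$ to $\det P_F$. Its two roots in $\mu$ have product $1-\ell-\alpha h$. They are nonreal for $\ell>\omega$. For $\ell=\omega$, they are real, distinct, and close to $1-\sqrt\omega$. The larger real root therefore exceeds all other roots in modulus, and Lemma 3(ii) applies with $\mathbf x^*=0$. Condition (2) holds because $|F|<n$, and it persists under perturbation. ■

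*2) General Smooth Terms:* When the coordinates are coupled, a slowly converging coordinate inside the support can keep another coordinate away from zero. Reducing the step size does not prevent this.

**Theorem 2.** *Fix any $W,\tilde W$, any $L_{\mathbf s}>0$, and any admissible $\alpha$. For $p=2$, there is a nonempty open set of data $(H_i,b_i,\lambda_i,\mathbf x^0)$, with $0\prec H_i\prec L_{\mathbf s}I$, on which the following holds. The unique solution satisfies (2) and has second entry zero, but the second entries of agents $1,\dots,n-1$ are positive at every iteration $k\ge1$.*

*Proof:* Let $\mathbf x^*$ have rows $(1,0)$, and let $F$ contain all entries except $(n,2)$. The matrix $\Lambda_{-n}$ is positive definite. Put $\eta=(\Lambda_{-n}\mathbf 1,0)\in\mathbb R^n$ and

$$H_i=\frac\epsilon\alpha\begin{pmatrix}1&\eta_i\\\eta_i&1+\eta_i^2\end{pmatrix}.$$

First let $\epsilon=0$. If $\mathbf v$ is a complex unit null vector of $P_F(\mu)$, extended by zero, then

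$$\mu^2-(1+w-\ell)\mu+w=0,\qquad w=\langle\mathbf v,\tilde W\mathbf v\rangle,\quad\ell=\langle\mathbf v,\Lambda\mathbf v\rangle.$$

Here $0<w\le1-\ell$. If $\ell>0$, this quadratic is positive at $\pm1$ and has constant term in $(0,1)$, so $|\mu|<1$. If $\ell=0$, then $\mathbf v$ is a multiple of $\mathbf x^*$ and $\mu=1$.

Next, split $\mathbb R^F$ into $\operatorname{span}\{\mathbf x^*\}$ and its orthogonal complement. For small $(\sigma,\epsilon)$, the block of $P_F$ on the complement is invertible. The block on $\mathbf x^*$ is $\sigma^2-\sigma\epsilon$, and the off-diagonal blocks are fixed multiples of $\sigma\epsilon$. The Schur complement is therefore

$$\sigma\big(\sigma-\epsilon-\sigma\epsilon^2\xi(\sigma,\epsilon)\big)$$

with $\xi$ real analytic. For small $\epsilon>0$, the roots of $\det P_F$ near $1$ are thus the simple roots $1$ and $\mu=1-\epsilon+O(\epsilon^3)$. The remaining roots stay in a fixed disk of radius less than one.

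The null vector at $\mu$ can be normalized as $\mathbf v=\mathbf x^*+O(\epsilon^2)$. Let $v'$ collect the first $n-1$ entries of its second column. The corresponding equations read

$$\big(\Lambda_{-n}+O(\epsilon)\big)v'=\sigma\epsilon\big(\Lambda_{-n}\mathbf 1+O(\epsilon^2)\big).$$

Hence $v'=\epsilon^2(\mathbf 1+O(\epsilon))$, and $\mathbf v$ is positive on $F$. Apply both parts of Lemma 3. In the unperturbed problem, the limiting subgradients in the second column sum to $n-1<n$. So (2) holds there, and nearby. ■

### C. Active Sets of P-EXTRA

*1) A Uniform Bound on Active-Set Changes:* In (5), let

$$\varphi(z)=\langle c,z\rangle+\iota\{a_j^{\rm T}z\le b_j,\ j\in\mathcal I\},$$

where the $a_j$ are linearly independent. Each step determines a unique multiplier for each constraint. The *pattern* at iteration $k\ge1$ records whether each constraint is slack, tight with zero multiplier, or tight with positive multiplier.

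**Theorem 3.** *There is a finite $N$, depending only on $G$, $S$, and the $a_j$, such that the pattern changes at most $N$ times for every $b$, $c$, and $z^0$. A fixed point need not exist.*

Before the proof, we note two consequences. For standard P-EXTRA with $r_i(x)=h_i^{\rm T}x+\iota\{A_ix\le b_i\}$, where each $A_i$ has full row rank, $N$ depends only on $W$ and the $A_i$. Constraints held by different agents may be dependent or even identical. For PDHG on any standard-form linear program, $N$ depends only on $M,\tau_1,\tau_2$.

*Proof:* Make an affine change of variables in which the slacks are coordinates. Its linear part depends only on the $a_j$. Keeping the names $G,S,c$ and writing $d^k=z^k-z^{k-1}$, we obtain

$$\nu^k=Gd^k+Sz^k+c,\qquad0\le z^k_{\mathcal I}\perp\nu^k_{\mathcal I}\ge0,\qquad\nu^k_j=0\ \ (j\notin\mathcal I).\tag{10}$$

The pattern is $\pi^k=\operatorname{sign}(y^k)$, where $y^k=z_{\mathcal I}^k-\nu_{\mathcal I}^k$. The vectors $z^k_{\mathcal I}$ and $\nu^k_{\mathcal I}$ are the positive and negative parts of $y^k$.

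Let $N_m$ be the supremum of the number of changes over all runs and all time intervals that show at most $m$ distinct patterns. Then $N_1=0$. Since there are at most $3^{|\mathcal I|}$ patterns, it suffices to rule out $N_{m-1}<\infty=N_m$.

Suppose this occurs. Call an interval with exactly $N_{m-1}+1$ changes a *block*. There is a sequence of runs, each with an interval that shows only $m$ patterns and consists of consecutive blocks, such that the number of blocks tends to infinity. Along a subsequence, the set $\Sigma$ of these $m$ patterns is fixed. Every block inside such an interval shows all of $\Sigma$.

Number the times so that each interval starts at $-1$. The constants below are uniform along the sequence of runs.

*Step 1: Two reductions.* Suppose the sign of $y_j$ is constant on $\Sigma$. If it is negative, then $z_j=0$ throughout the interval, and we delete coordinate $j$. Otherwise $\nu_j=0$ throughout, and we remove $j$ from $\mathcal I$. Now (10) still holds for $k\ge0$, we have $z^{-1}_{\mathcal I}\ge0$, and every remaining $y_j$ takes two different signs in every block.

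Let $\mathcal N$ be the largest $G^{-1}S$-invariant subspace of $\{v:v_{\mathcal I}=0\}$, and let $X$ be its $G$-orthogonal complement. The operator $G^{-1}S$ is skew-adjoint in the $G$-inner product, so it preserves $X$. Also $G^{-1}\nu^k\in X$. Projecting $z^k$ and $G^{-1}c$ onto $X$ along $\mathcal N$ thus preserves (10) and $y^k$. We may assume $z^k\in X$.

*Step 2: Motion within one pattern.* From (10),

$$\nu^{k+1}-\nu^k=G(d^{k+1}-d^k)+Sd^{k+1}.\tag{11}$$

Complementarity gives $\langle\nu^{k+1}-\nu^k,d^{k+1}\rangle\le0$, and hence

$$\|d^{k+1}-d^k\|_G^2\le\|d^k\|_G^2-\|d^{k+1}\|_G^2.\tag{12}$$

For a pattern $\pi$, let $V=\{v:v_j=0\text{ if }\pi_j<0\}$. Define $J_\pi d$ as the unique $d'\in V$ with $G(d'-d)+Sd'\perp V$. Then

$$\|J_\pi d\|_G^2+\|J_\pi d-d\|_G^2=\|d\|_G^2.$$

The fixed subspace of $J_\pi$ is $V_0=\{v\in V:Sv\perp V\}$. Its $G$-orthogonal complement is invariant, and $J_\pi$ contracts it by a factor $\theta<1$. We take one $\theta$ for all patterns.

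If $\pi^k=\pi$, then $z^k\in V$ and $\nu^k\perp V$. Pairing (10) with $v\in V_0$ gives $\langle v,Gd^k\rangle=-\langle v,c\rangle$. So the $G$-projection $v_\pi$ of $d^k$ onto $V_0$ is *the same at every visit of the run to $\pi$*.

If the pattern equals $\pi$ on $[k,k+l]$, then (11) gives $d^{k+l}=J_\pi^ld^k$. Consequently,

$$\begin{aligned}\|d^{k+l}\|_G&\le\|v_\pi\|_G+\theta^l\|d^k\|_G,\\\|d^{k+l}-d^k\|_G^2&\le\tfrac4{1-\theta^2}\big(\|d^k\|_G^2-\|d^{k+l}\|_G^2\big).\end{aligned}\tag{13}$$

*Step 3: Two blocks shorten the step by a fixed factor.* Let $[k,k']$, with $k\ge0$, contain exactly $m_0=2(N_{m-1}+1)$ changes. Put $\Delta=(\|d^k\|_G^2-\|d^{k'}\|_G^2)^{1/2}$. Using (12) at the changes and (13) between them gives $\|d^l-d^k\|_G\le C\Delta$ for all $l\in[k,k']$. By (11),

$$\nu^l-\nu^{l-1}=Sd^k+O(\Delta)\qquad(k<l\le k').$$

Each $y_j$ takes the same two signs in both blocks, so it increases at some step and decreases at another. For $j\in\mathcal I$, each of the sequences $d_j^l$ and $\nu_j^l-\nu_j^{l-1}$ therefore takes a nonnegative value and a nonpositive value. For $j\notin\mathcal I$, the second sequence vanishes. It follows that

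$$\|d_{\mathcal I}^k\|+\|Sd^k\|\le C\Delta.$$

The left side defines a norm on $X$, since $v_{\mathcal I}=0$ and $Sv=0$ imply $v\in\mathcal N$. Hence $\|d^k\|_G\le C\Delta$. Equivalently, $\|d^{k'}\|_G\le\beta_0\|d^k\|_G$ for a constant $\beta_0<1$.

*Step 4: Geometric decay in time.* Let $k_1$ be the start of the last block. All of $\Sigma$ occurs in this block, so $\|v_\pi\|_G\le\|d^{k_1}\|_G$ for every $\pi\in\Sigma$. By Step 3, going back a fixed number of blocks gives a time $k_2$ with $\|d^{k_1}\|_G\le\frac14\|d^{k_2}\|_G$. Go back one more block to $k_3$. Along the sequence of runs, $k_3\to\infty$.

Choose $l$ with $\theta^l\le\frac14$. A window of $m_0l$ steps in $[0,k_2]$ contains either at least $m_0$ changes or $l$ consecutive steps without a change. In the first case, $\|d^k\|_G$ shrinks by the factor $\beta_0$. In the second case, (13) shows that it is at least halved. Thus $\|d^k\|_G\le C\beta^k\|d^0\|_G$ on $[0,k_2]$, for a constant $\beta<1$.

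By (11), the increments of $y^k$ obey a bound of the same form. Each $y_j$ reaches or crosses zero in $[k_3,k_2]$. Summing its increments gives

$$\|d^k\|_G+\|y^k\|\le C\beta^k\|d^0\|_G\qquad(0\le k\le k_3).\tag{14}$$

*Step 5: Passing to a limit.* We have $d^0\ne0$, since otherwise (11) and (12) would forbid changes after time $0$. Scale each run so that $\|d^0\|_G=1$. By (14) and a diagonal argument, a subsequence makes $d^k$, $\nu^k$, and $z^{k-1}_{\mathcal I}$ converge for every $k\ge0$.

Keep these names for the limits. They decay geometrically and satisfy (11). Define $e^k=-\sum_{l>k}d^l\in X$ for $k\ge-1$. Then $e^k_{\mathcal I}=z^k_{\mathcal I}\ge0$, and summing (11) yields

$$Ge^k-(G+S)e^{k+1}=-\nu^{k+1}\qquad(k\ge-1).$$

Apply Lemma 2 with $K=\{e:e_{\mathcal I}\ge0\}$, $A=G+S$, and $B=G$. Condition (6) holds because $\langle v,(B-\mu A)v\rangle=(1-\mu)\|v\|_G^2$. We obtain $e_{\mathcal I}^k=0$ and $\nu^{k+1}=0$ for all $k\ge-1$.

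The span of the $e^k$ is then invariant under $(I+G^{-1}S)^{-1}$, and hence under $G^{-1}S$. It lies in $\mathcal N\cap X=\{0\}$. This contradicts $\|e^0-e^{-1}\|_G=1$. ■

*2) Strict Complementarity by Over-Relaxation:* The limit of (5) can be degenerate on an open set of initial points, as when $T$ is the projection onto a half-line. Any amount of over-relaxation below the stability limit removes this possibility.

**Theorem 4.** *Let $\varphi$ be polyhedral, let $T$ have a fixed point, and let $1<\rho<2$. For almost every $z^0\in\mathbb R^d$, the limit $z^*$ of $z^{k+1}=z^k+\rho(Tz^k-z^k)$ satisfies*

$$-Sz^*\in\operatorname{ri}\partial\varphi(z^*).$$

For P-EXTRA with a random initial pair $(\mathbf q^0,\mathbf x^0)$, this places every agent's limiting subgradient in $\operatorname{ri}\partial r_i(x^*)$. For PDHG, it says that the limit is strictly complementary and so reveals the optimal partition.

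*Proof:* The domain of $\varphi$ splits into finitely many relatively open convex cells $Q$, on each of which $\partial\varphi$ is a constant polyhedron $D_Q$. Monotonicity gives $Q-Q\perp D_Q-D_Q$. The linear map

$$\Phi(z,g)=z+G^{-1}(Sz+g)$$

sends the graph of $\partial\varphi$ bijectively onto $\mathbb R^d$, and $T$ is affine on each piece $\Phi(Q\times D_Q)$. Since $\dim Q+\dim D_Q\le d$, the set

$$\mathcal Z=\bigcup_Q\Phi\big(Q\times(D_Q\setminus\operatorname{ri}D_Q)\big)$$

has measure zero.

On a full-dimensional piece, orthogonality shows that the linear part $J$ of $T$ satisfies $\langle Jv,G(v-Jv)\rangle=0$. Its real eigenvalues thus belong to $\{0,1\}$, and $(1-\rho)I+\rho J$ is invertible. Preimages of null sets under the relaxed map are therefore null. It remains to show that every run with a degenerate limit enters $\mathcal Z$.

For each fixed point $u$, firm nonexpansiveness gives

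$$\|z^{k+1}-u\|_G^2\le\|z^k-u\|_G^2-\rho(2-\rho)\|Tz^k-z^k\|_G^2.$$

Since $I-T$ is piecewise affine, Robinson's theorem [14] gives $\operatorname{dist}(z,\operatorname{Fix}T)\le C\|z-Tz\|$ whenever the residual is small enough. Together these inequalities imply geometric convergence to a fixed point $z^*$.

Put $\bar z^k=Tz^k$ and $g^k=G(z^k-\bar z^k)-S\bar z^k\in\partial\varphi(\bar z^k)$. Let $e^k=\bar z^k-z^*$, $g^*=-Sz^*$, $D=\partial\varphi(z^*)$, and $K=N_D(g^*)$. By polyhedrality, for large $k$ the set $\partial\varphi(\bar z^k)$ consists of the maximizers of $\langle e^k,\cdot\rangle$ over $D$, and $N_D(g^k)\subseteq K$. Hence $e^k\in K$ and $g^k-g^*\in K^\circ$.

The identity $z^{k+1}+(\rho-1)z^k=\rho\bar z^k$ gives

$$\big(G-(\rho-1)S\big)e^k-(G+S)e^{k+1}=(g^{k+1}-g^*)+(\rho-1)(g^k-g^*)\in K^\circ.$$

Condition (6) holds as in the previous proof. By Lemma 2, for large $k$ we have $e^k\in\operatorname{lin}K$, so $\partial\varphi(\bar z^k)=D$. The displayed sum is also orthogonal to $K$. Both summands lie in $K^\circ$, so $g^k-g^*\perp K$.

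If $g^*\notin\operatorname{ri}D$, some $v\in K$ defines a nonconstant functional on $D$. The point $g^k$ also maximizes this functional, so $g^k\notin\operatorname{ri}D$. Thus $z^k=\Phi(\bar z^k,g^k)\in\mathcal Z$. ■

## IV. Examples

The following calculations are exact.

### A. Two Agents That Never Agree

Take $W=\frac12\mathbf{11}^{\rm T}$, $\tilde W=\frac{I+W}2$, and

$$s_1(x)=\tfrac12(x-2)^2,\qquad s_2(x)=\tfrac12(x+1)^2,\qquad r_1=r_2=|\cdot|.$$

The solution is $0$, and (2) reads $1<2$. With the admissible step size $\alpha=\frac12$ and $\mathbf x^0=(1,0)^{\rm T}$, the iterates are $\mathbf x^k=(2^{-k},0)^{\rm T}$. Agent 1 never reports the zero.

### B. Complete Networks and Rings

Let $n\ge7$ and $\tilde W=\frac{I+W}2$. In both cases below, PG-EXTRA converges whenever $\alpha L_{\mathbf s}<1$. Corollary 1 gives the threshold for identification.

| Network | $\omega$ | $\gamma$ |
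|---|---|---|
| Complete, $W=\frac1n\mathbf{11}^{\rm T}$ | $\frac1{2n}$ | $\sqrt{2/n}-1/n$ |
| Ring, self-weight $\frac12$ and edge weights $\frac14$ | $\frac12\sin^2\frac\pi{2n}$ | $\sqrt2\sin\frac\pi{2n}-\sin^2\frac\pi{2n}$ |

The second mixing matrix also matters. On the complete network, $\tilde W=W+\epsilon(I-W)$ satisfies Assumption 1 for $0<\epsilon\le\frac12$. Testing (3) with $v\perp\mathbf 1$ gives $\gamma\le2\sqrt\epsilon-1$. For $\epsilon\le\frac14$, no step size guarantees identification.

### C. A Limit of the Uniform Bound

Theorem 3 does not extend to all polyhedral functions. Run P-EXTRA with the matrices of Section IV-A, $r_i=\lambda|\cdot|$, and $\mathbf x^0=(1,-1)^{\rm T}$. At $\lambda=0$, the iterates are $a_k(1,-1)^{\rm T}$, where $a_0=1$, $a_1=0$, and $a_{k+2}=a_{k+1}-a_k/2$. This sequence changes sign infinitely often. Each iterate is continuous in $\lambda$, so the number of sign changes is unbounded as $\lambda\downarrow0$.

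## V. Conclusion

This paper shows that convergence and support identification in PG-EXTRA have different critical step sizes. For separable smooth terms, the second is given exactly by (3) and vanishes as the network grows. For coupled terms, no parameter choice guarantees identification. On linear programs, P-EXTRA and PDHG make a uniformly bounded number of active-set changes, and over-relaxation almost surely makes their limits strictly complementary. An explicit estimate of the bound in Theorem 3 remains open.

## References

[1] W. Shi, Q. Ling, G. Wu, and W. Yin, "A Proximal Gradient Algorithm for Decentralized Composite Optimization," *IEEE Transactions on Signal Processing*, vol. 63, 2015.

[2] E. Hale, W. Yin, and Y. Zhang, "Fixed-Point Continuation for $\ell_1$-Minimization: Methodology and Convergence," *SIAM Journal on Optimization*, vol. 19, 2008.

[3] J. Liang, J. Fadili, and G. Peyré, "Local Linear Convergence Analysis of Primal–Dual Splitting Methods," *Optimization*, vol. 67, 2018.

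[4] X. Chen, I. Kuruzov, and G. Scutari, "Adaptive Decentralized Composite Optimization via Three-Operator Splitting," arXiv:2602.17545.

[5] H. Lu and J. Yang, "On the Geometry and Refined Rate of Primal-Dual Hybrid Gradient for Linear Programming," arXiv:2307.03664.

[6] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, "Active Set Identification and Rapid Convergence for Degenerate Primal-Dual Problems," arXiv:2602.10436.

[7] "On Finite Identification in PDHG for Linear Programming," arXiv:2612.41255.

[8] A. Chambolle and T. Pock, "A First-Order Primal-Dual Algorithm for Convex Problems with Applications to Imaging," *Journal of Mathematical Imaging and Vision*, vol. 40, 2011.

[9] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations with Applications*, Clarendon Press, 1991.

[10] R. Brammer, "Controllability in Linear Autonomous Systems with Positive Controllers," *SIAM Journal on Control*, vol. 10, 1972.

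[11] T. Liu and H. Lu, "A New Crossover Algorithm for LP Inspired by the Spiral Dynamic of PDHG," arXiv:2409.14715.

[12] T. Motzkin and I. Schoenberg, "The Relaxation Method for Linear Inequalities," *Canadian Journal of Mathematics*, vol. 6, 1954.

[13] O. Güler and Y. Ye, "Convergence Behavior of Interior-Point Algorithms," *Mathematical Programming*, vol. 60, 1993.

[14] S. Robinson, "Some Continuity Properties of Polyhedral Multifunctions," *Mathematical Programming Study*, vol. 14, 1981.
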